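# Exponential Penalty with a Shared Sketch: Near-Optimal Randomized Matrix–Vector Complexity for Pareto Fronts of Polyhedral Problems on a Ball

Claude

*Autonomous unpublished manuscript*

This paper determines, up to logarithmic factors, how many matrix–vector products are needed to find solutions covering the whole Pareto front of a problem with linear constraints and a fixed number $q$ of convex piecewise linear objectives. The variables lie in the Euclidean unit ball, and the rows of the data matrix have norm at most one. An additive error $\varepsilon$ is allowed in the objectives and constraints, and only products with the matrix or its transpose are counted. For randomized algorithms in high dimension, the worst-case cost is $\varepsilon^{-(q+1)/3}$ when $q\le5$ and $\varepsilon^{-(q-1)/2}$ when $q\ge5$. The upper bound comes from an exponential penalty method in which one random sketch preconditions the multipliers of all points. For every $q\ge2$, it gains a power of $\varepsilon$ over solving the scalar subproblems separately at the optimal single-problem rate. The lower bound already holds for linear objectives.

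## 1. Introduction

A problem with conflicting objectives is usually answered by a list of solutions that represents its Pareto front. All these solutions satisfy the same constraints. One may therefore hope that the work spent on the constraints for one solution can be reused for the others.

Methods for producing such a list follow two approaches. The first solves a family of scalar problems separately. For convex problems with $q$ objectives, the constructions of Dudley [1] and of Bronshtein and Ivanov [2] show that $O(\varepsilon^{-(q-1)/2})$ scalar problems suffice for accuracy $\varepsilon$, when convex combinations of their solutions are allowed. The second approach updates the whole list and lets its points share information.

Penalty functions have been used in both. Upadhayay et al. [3] apply an augmented Lagrangian after scalarization. Cocchi, Lapucci, and Mansueto [4], building on [5], use one multiplier vector and one penalty parameter for an entire list. Tougma and Some [6] do the same with an exponential penalty, following the scalar works [7, 8]. The analyses in [4, 6] concern the feasibility and stationarity of cluster points. They do not bound the cost of covering the front or measure what sharing saves.

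For linear data, the natural unit of cost is a product with the data matrix or its transpose. Consider one scalar problem, in the form of a matrix game between a Euclidean ball and a simplex. Up to logarithms, Nesterov [9] and Nemirovski [10] solve it with $\varepsilon^{-1}$ products. Karmarkar, O'Carroll, and Sidford [11, 12] reduced this to $\varepsilon^{-2/3}$ by reusing a model of the matrix between the subproblems of one game. Kornowski and Shamir [13] proved a matching deterministic lower bound, and Wu and Fang [14] gave lower bounds for randomized algorithms.

In this paper, we determine what sharing can save. For fixed $q$ and normalized polyhedral problems on the unit ball, the worst-case randomized cost of an $\varepsilon$-front in high dimension is, up to logarithmic factors,
$$
\varepsilon^{-\gamma_q},\qquad \gamma_q=\max\Big\{\frac{q+1}{3},\ \frac{q-1}{2}\Big\}
$$
products (Theorems 11 and 12). Thus a whole biobjective front costs what the methods of [9, 10] pay for one point. From five objectives on, each scalar subproblem costs only polylogarithmically many products on average. Optimal multipliers vary along the front, so our method shares a metric on the multipliers instead of their values. To our knowledge, both bounds are new for every $q\ge2$.

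Several tools are borrowed. Preconditioning with a sketch whose size is set by a Gaussian width appears in Pilanci and Wainwright [15]. Our inner iteration adapts accelerated Bregman methods [16–18]. The lower bound develops the hidden Wishart argument of Braverman et al. [19]; see also [20].

Section 2 gives the model and the probabilistic tools. Section 3 presents the algorithms, their analysis, the lower bound, and a comparison. Section 4 concludes.

## 2. Preliminaries

We use the following notation.

(i) Vector inequalities are componentwise, $e$ is the vector of ones, and $e_j$ is a coordinate vector.

(ii) $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\Pi_Y$ is the Euclidean projection onto $Y$.

(iii) $\Omega$ is the unit ball of $\mathbb R^n$, and $\Delta_k$ is the probability simplex of $\mathbb R^k$.

(iv) Constants with subscript $q$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on $q$.

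Let $A\in\mathbb R^{m\times n}$ have rows $a_i^T$, and put $g_i(x)=a_i^Tx-b_i$. Partition the row indices into $I_0,I_1,\dots,I_q$, with $I_1,\dots,I_q$ nonempty, and put $f_j=\max_{i\in I_j}g_i$. We study
$$
\min\ F(x)=(f_1(x),\dots,f_q(x))\quad\text{over}\quad \mathcal X=\{x\in\Omega:\ g_i(x)\le0,\ i\in I_0\}.\tag{1}
$$
The objectives are affine when $I_1,\dots,I_q$ are singletons.

**Assumption 1.** We have $\|a_i\|\le1$ and $|b_i|\le1$ for all $i$, and $\mathcal X\ne\emptyset$.

In particular, $|f_j|\le2$ on $\Omega$. Throughout, $0<\varepsilon\le1/3$ and $L=\log(2m/\varepsilon)$. A point $x\in Y$ is Pareto optimal in $Y$ if no $x'\in Y$ has $F(x')\le F(x)$ and $F(x')\ne F(x)$.

**Definition 2.** A finite set $S\subset\Omega$ is an *$\varepsilon$-front* if:

(i) $g_i(x)\le\varepsilon$ for all $x\in S$ and $i\in I_0$;

(ii) for every $\bar x\in\mathcal X$, some $x\in S$ satisfies $F(x)\le F(\bar x)+\varepsilon e$;

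(iii) no $\bar x\in\mathcal X$ and $x\in S$ satisfy $F(\bar x)<F(x)-\varepsilon e$.

**Definition 3.** An algorithm knows all the data except $A$. A *product* returns $Ax$ or $A^Ty$ for a vector of its choice. The choices may be adaptive and random. The *cost* is the largest number of products used. All other computation is exact and is not counted.

**Definition 4.** A matrix $Z$ is a *$\delta$-sketch* of $A$ if
$$
\big|\,\|Z^Th\|-\|A^Th\|\,\big|\le\delta\|h\|_1\qquad\text{for all }h\in\mathbb R^m.\tag{2}
$$

**Lemma 5.** Let $\Gamma$ be a $K\times n$ standard Gaussian matrix. Under Assumption 1, with probability at least $1-\varepsilon$, the matrix $Z=A\Gamma^T/\sqrt K$ is a $\delta$-sketch of $A$ with $\delta=C_0\sqrt{L/K}$. Here $C_0$ is absolute.

*Proof.* For a bounded set $Y\subset\mathbb R^n$, the deviation inequality of [21] states that, with probability at least $1-2\exp(-t^2)$,
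$$
\sup_{x\in Y}\big|\|\Gamma x\|-\sqrt K\|x\|\big|\le C\Big(\mathbb E\sup_{x\in Y}\zeta^Tx+t\sup_{x\in Y}\|x\|\Big),
$$
where $\zeta$ is a standard Gaussian vector and $C$ is absolute. For $Y=\{A^Th:\|h\|_1\le1\}\subset\Omega$, the expectation is at most $\sqrt{2\log(2m)}$. Take $t^2=\log(2/\varepsilon)$. □

The next lemma collects standard facts, from [22], [23], and [24], respectively.

**Lemma 6.** Let $G$ be a $d\times N$ standard Gaussian matrix with $d\ge N$, and let $t>0$.

(i) If $d\ge N+2$, then $\mathbb E(G^TG)^{-1}=I/(d-N-1)$.

(ii) Each of the events $\sigma_{\min}(G)<\sqrt d-\sqrt N-t$ and $\sigma_{\max}(G)>\sqrt d+\sqrt N+t$ has probability at most $\exp(-t^2/2)$.

(iii) A given coordinate of a uniform unit vector in $\mathbb R^d$ exceeds $t$ in absolute value with probability at most $2\exp(-dt^2/2)$.

We also need the usual conditioning principle for Gaussian matrices.

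**Lemma 7.** Suppose adaptive products have revealed a standard Gaussian matrix $G$ on a subspace $\mathcal V$ and $G^T$ on a subspace $\mathcal U$. Conditionally on the revealed data and the algorithm's random seed, the map $\Pi_{\mathcal U^\perp}G:\mathcal V^\perp\to\mathcal U^\perp$ is standard Gaussian.

*Proof.* Use induction. In orthonormal bases depending only on the past, the new information in a product is at most one row or one column of this map. The other entries remain independent standard Gaussians. □

## 3. Main Results

### 3.1. Algorithms

We first treat a system $Hx\le\beta$ on $\Omega$, with tolerance $\eta\in(0,1/3]$. Here $H$ has $M$ rows $h_i^T$ of norm at most one, and a $\delta$-sketch $\hat H$ of $H$ is given.

We may assume $\beta\in[-1,1]^M$. Entries above $1$ can be replaced by $1$. An entry below $-1$ makes the system infeasible, and in that case we return $0$.

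Put $\ell=\log(3M/\eta)$ and $\rho=3(\ell+1)/\eta$. We use the shifted exponential penalty
$$
\Phi(x)=\tfrac12\|x\|^2+\log\Big(1+\sum_{i=1}^M\exp\big(\rho(h_i^Tx-\beta_i)-\ell\big)\Big).\tag{3}
$$
Append a zero row, with index $0$, to $H$ and $\hat H$. Put $c_0=0$ and $c_i=\rho\beta_i+\ell$. The multipliers minimize
$$
D(y)=\frac{\rho^2}{2}\|H^Ty\|^2+c^Ty+\sum_iy_i\log y_i,\qquad y\in\Delta_{M+1}.
$$
The minimizer $y^*$ is positive. With $x^*=-\rho H^Ty^*$, its optimality condition is $y_i^*\propto\exp(\rho h_i^Tx^*-c_i)$. Hence $\nabla\Phi(x^*)=0$, and $x^*$ minimizes $\Phi$.

The metric on the multipliers is defined by
$$
\kappa=1+\rho^2\delta^2,\qquad \omega(y)=\frac{\rho^2}{8\kappa}\|\hat H^Ty\|^2+\frac12\sum_iy_i\log y_i .
$$
It does not depend on $\beta$. For a function $h$, write $B_h(v,u)=h(v)-h(u)-\nabla h(u)^T(v-u)$.

**Algorithm 1: Sketched exponential penalty.**

1. Set $\theta=1/(5\sqrt\kappa)$ and $y=z=e/(M+1)$.
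2. Repeat the following $\lceil\theta^{-1}\log(54\rho^2/\eta^2)\rceil$ times, replacing $(y,z)$ by $(y^+,z^+)$ each time:
$$
\begin{aligned}
u&=(1-\theta)y+\theta z,\\
z^+&=\arg\min_{v\in\Delta_{M+1}}\big\{\theta\nabla D(u)^Tv+\theta B_\omega(v,u)+(1-\theta)B_\omega(v,z)\big\},\\
y^+&=(1-\theta)y+\theta z^+.
\end{aligned}
$$
3. Return $\Pi_\Omega(-\rho H^Ty)$.

All multipliers remain positive. Each iteration uses two products, both to compute $\nabla D(u)$.

We now return to (1) and set $\eta=\varepsilon/5$. Choose an $\eta/4$-net $\Lambda\subset\Delta_q$ in the $\ell_1$ norm, with $|\Lambda|=O(\eta^{1-q})$. Choose a Euclidean $\sqrt\eta$-net $\mathcal P$ of
$$
\{p\in\mathbb R^q:\ e^Tp=1,\ \|p\|\le1+\sqrt q\},\tag{4}
$$
with $|\mathcal P|=O(\eta^{-(q-1)/2})$. For $p\in\mathcal P$, define
$$
\varphi_p(x)=\max_{\lambda\in\Lambda}\{\lambda^TF(x)-\|\lambda-p\|^2\}.
$$
On $\Omega$ we have $|\varphi_p|\le R:=2+(2+\sqrt q)^2$.

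The conditions $\varphi_p(x)\le t$ and $g_i(x)\le0$ for $i\in I_0$ form a linear system $Hx\le\beta(p,t)$. Its rows are the $a_i^T$ with $i\in I_0$, together with
$$
\sum_{j=1}^q\lambda_ja_{i_j}^T,\qquad \lambda\in\Lambda,\quad (i_1,\dots,i_q)\in I_1\times\dots\times I_q .
$$
Thus $H=\Xi A$, where $\Xi$ is known, is independent of $(p,t)$, and has probability vectors as rows. A product with $H$ or $H^T$ costs one product. Since $\|\Xi^Th\|_1\le\|h\|_1$, a $\delta$-sketch $Z$ of $A$ gives the $\delta$-sketch $\Xi Z$ of $H$. Finally, $M\le m+|\Lambda|m^q$, so $\ell=O(L)$.

**Algorithm 2: Pareto front with a shared sketch.**

1. Set $K=\lceil(|\mathcal P|/\eta)^{2/3}L^{7/3}\rceil$. Compute $Z$ and $\delta$ as in Lemma 5, and put $\hat H=\Xi Z$.
2. For each $p\in\mathcal P$, proceed as follows.
   - To test a level $t$, run Algorithm 1 on $\beta(p,t)$ and compute $Ax$ for its output $x$. Accept $t$ if $Hx\le\beta(p,t)+\eta e$.
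   - Test $R$, then bisect $[-R,R]$. An accepted midpoint replaces the upper end, and a rejected one replaces the lower end.
   - Stop when the length is at most $\eta$. Let $x^p$ be the output at the upper end.
3. Put $Y=\operatorname{conv}\{x^p:p\in\mathcal P\}$. Return a finite set $S$ of Pareto optimal points of $Y$ whose values form an $\eta$-net, in the $\ell_\infty$ norm, of all Pareto optimal values on $Y$.

Step 3 needs no products, because the vectors $Ax^p$ determine $F$ on $Y$.

### 3.2. Convergence Analysis

The sketch error in (2) is measured in the $\ell_1$ norm. The entropy, which is dual to the exponential penalty, is strongly convex in that same norm. This gives the following rate.

**Lemma 8.** Each iteration of Algorithm 1 multiplies
$$
\mathcal E=D(y)-D(y^*)+B_\omega(y^*,z)
$$
by at most $1-\theta$.

*Proof.* Write $\mathrm{KL}(v,u)=\sum_iv_i\log(v_i/u_i)$ and $h=v-u$. Then
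$$
B_D(v,u)=\frac{\rho^2}2\|H^Th\|^2+\mathrm{KL}(v,u),\qquad
B_\omega(v,u)=\frac{\rho^2}{8\kappa}\|\hat H^Th\|^2+\frac12\mathrm{KL}(v,u).
$$
By (2) and Pinsker's inequality $\|h\|_1^2\le2\,\mathrm{KL}(v,u)$,
$$
\rho^2\|\hat H^Th\|^2\le2\rho^2\|H^Th\|^2+4\kappa\,\mathrm{KL}(v,u).
$$
The same holds with $H$ and $\hat H$ exchanged. Therefore
$$
B_\omega(v,u)\le B_D(v,u),\qquad \frac{\rho^2}2\|H^Th\|^2\le8\kappa B_\omega(v,u).\tag{5}
$$

In the algorithm, $y^+-u=\theta(z^+-z)$. Joint convexity gives $\mathrm{KL}(y^+,u)\le\theta\,\mathrm{KL}(z^+,z)$. Hence
$$
B_D(y^+,u)\le(8\kappa\theta^2+2\theta)B_\omega(z^+,z)\le(1-\theta)B_\omega(z^+,z).\tag{6}
$$

Put $l(v)=D(u)+\nabla D(u)^T(v-u)$ and
$$
J(v)=\theta l(v)+\theta B_\omega(v,u)+(1-\theta)B_\omega(v,z).
$$
The function $J-\omega$ is affine, and $z^+$ minimizes $J$ in the relative interior of the simplex. So $J(z^+)=J(y^*)-B_\omega(y^*,z^+)$. Using $l(y)\le D(y)$ and (6), we obtain
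$$
D(y^+)=(1-\theta)l(y)+\theta l(z^+)+B_D(y^+,u)\le(1-\theta)D(y)+J(z^+).
$$
By (5), $J(y^*)\le\theta D(y^*)+(1-\theta)B_\omega(y^*,z)$. Substitution proves the claim. □

**Proposition 9 (feasibility).** Algorithm 1 uses $O(\ell+\delta\ell^2/\eta)$ products. If $\hat H$ is a $\delta$-sketch of $H$ and $H\bar x\le\beta$ for some $\bar x\in\Omega$, then its output $x\in\Omega$ satisfies $Hx\le\beta+\eta e$.

*Proof.* The count follows from $\theta^{-1}\le5(1+\rho\delta)$ and $\log(\rho/\eta)=O(\ell)$.

The shift in (3) gives $\Phi(x^*)\le\Phi(\bar x)\le\frac12+\frac\eta3\le1$. Both terms of $\Phi$ are nonnegative, so
$$
\|x^*\|\le1+\frac\eta3,\qquad h_i^Tx^*-\beta_i\le\frac{\ell+1}{\rho}=\frac\eta3.\tag{7}
$$

Initially, $D(y)-D(y^*)\le\rho^2/2+2(\rho+\ell)+\log(M+1)$. By (5), $B_\omega(y^*,z)\le2\rho^2+\log(M+1)$. Since $\log(M+1)\le\ell$ and $\rho\ge9(\ell+1)$, the initial value of $\mathcal E$ is at most $3\rho^2$.

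By Lemma 8, its final value is at most $\eta^2/18$. For the final $y$, it follows that
$$
\tfrac12\|{-\rho H^Ty}-x^*\|^2\le B_D(y,y^*)=D(y)-D(y^*)\le\eta^2/18.
$$
Projection is nonexpansive, so the output is within $\eta/3$ of $\Pi_\Omega x^*$. By (7), it is within $2\eta/3$ of $x^*$ and violates each inequality by at most $\eta$. □

One sketch serves all right-hand sides $\beta$, including those chosen after the sketch is known.

**Proposition 10 (optimality).** Under Assumption 1, if $Z$ is a $\delta$-sketch of $A$, then Algorithm 2 returns an $\varepsilon$-front.

*Proof.* By Proposition 9, every tested level $t\ge\min_{\mathcal X}\varphi_p$ is accepted. The lower end of the interval therefore never exceeds this minimum, and
$$
g_i(x^p)\le\eta\quad(i\in I_0),\qquad \varphi_p(x^p)\le\min_{\mathcal X}\varphi_p+2\eta.\tag{8}
$$
The first inequalities hold on all of $Y$, which gives condition (i).

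For (ii), we use a paraboloid version of the argument in [2]. Fix $\bar x\in\mathcal X$ and $\bar\lambda\in\Lambda$. The point $\bar p=\bar\lambda-\frac12\Pi_{e^\perp}F(\bar x)$ lies in (4). Choose $p\in\mathcal P$ with $\|p-\bar p\|^2\le\eta$. For $\lambda\in\Lambda$, the vector $h=\lambda-\bar\lambda$ is orthogonal to $e$, so
$$
\big[\lambda^TF(\bar x)-\|\lambda-p\|^2\big]-\big[\bar\lambda^TF(\bar x)-\|\bar\lambda-p\|^2\big]=2h^T(p-\bar p)-\|h\|^2\le\eta .
$$
Together with (8), this yields
$$
\bar\lambda^TF(x^p)\le\varphi_p(x^p)+\|\bar\lambda-p\|^2\le\bar\lambda^TF(\bar x)+3\eta .
$$
Since $\Lambda$ is an $\eta/4$-net and $|f_j|\le2$,
$$
\max_{\lambda\in\Delta_q}\ \min_{p\in\mathcal P}\ \lambda^T\big(F(x^p)-F(\bar x)\big)\le4\eta .
$$
By the minimax theorem, some convex combination of the $F(x^p)$ is at most $F(\bar x)+4\eta e$. Convexity of $F$ then gives a point $x'\in Y$ with
$$
F(x')\le F(\bar x)+4\eta e.\tag{9}
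$$
By compactness, $x'$ may be taken Pareto optimal in $Y$. Step 3 adds an error of at most $\eta$, so (ii) holds.

Finally, suppose $F(\bar x)<F(x)-\varepsilon e$ for some $x\in S$. Then (9) gives $F(x')<F(x)$, contradicting the Pareto optimality of $x$ in $Y$. This proves (iii). □

**Theorem 11.** Under Assumption 1, Algorithm 2 returns an $\varepsilon$-front of (1) with probability at least $1-\varepsilon$. For every dimension $n$, it uses at most
$$
C_q\big(\varepsilon^{-(q+1)/3}L^{7/3}+\varepsilon^{-(q-1)/2}L^2\big)
$$
products.

*Proof.* Correctness follows from Lemma 5 and Proposition 10. The sketch costs $K$ products, and $O(|\mathcal P|L)$ levels are tested. By Proposition 9, the total is
$$
K+O\Big(|\mathcal P|L^2+\frac{|\mathcal P|L^{7/2}}{\eta\sqrt K}\Big).
$$
Substitute the value of $K$ and $|\mathcal P|=O(\eta^{-(q-1)/2})$. □

### 3.3. Worst-Case Test Problems

We now show that no other way of sharing information improves the exponent.

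**Theorem 12.** Fix $q\ge1$. For every sufficiently small $\varepsilon$, there are sizes $m,n\le\varepsilon^{-q}$ with the following property. Suppose a randomized algorithm returns an $\varepsilon$-front with probability at least $2/3$ on every problem (1) of these sizes satisfying Assumption 1. Then its cost is at least
$$
\frac{c_q\,\varepsilon^{-(q+1)/3}}{\log^3(1/\varepsilon)}\quad(q\le4),\qquad\qquad c_q\,\varepsilon^{-(q-1)/2}\quad(q\ge5),
$$
where $c_q>0$. This remains true if the objectives are linear and known, and if condition (iii) of Definition 2 is dropped.

The proof places many hard tasks on one front. Put $\tau=2(3+\sqrt q)\varepsilon$, and assume $\tau\le1/20$. Take a maximal family of unit vectors $w_1,\dots,w_P\in\mathbb R^q_+$ with $w_i^Tw_j\le1-20\tau$ for $i\ne j$. Comparing areas on the sphere gives $P\asymp\varepsilon^{-(q-1)/2}$. For $q=1$, we have $P=1$.

Let each of $\psi_1,\dots,\psi_P:\mathbb R^N\to\mathbb R$ be a minimum of finitely many linear functions with gradients of norm at most $2$. For $x=(t,z)\in\mathbb R^q\times\mathbb R^N$, consider
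$$
\min\ F(x)=-t\quad\text{s.t.}\quad x\in\Omega,\qquad \tfrac13\big(w_j^Tt-\psi_j(z)-\tfrac14\big)\le0\quad(j\le P).\tag{10}
$$
With one row for each linear piece, this is a problem (1) satisfying Assumption 1. Call $j$ *reachable* if some $z$ satisfies
$$
\|z\|\le\tfrac12,\qquad \psi_j(z)\ge\tau,\qquad \psi_i(z)\ge-4\tau\quad(i\le P).
$$

**Lemma 13.** Let $S\subset\Omega$ be a finite set satisfying (i) and (ii) of Definition 2 for (10). Let $(t^j,z^j)$ maximize $w_j^Tt$ over $S$. If $j$ is reachable, then $\psi_j(z^j)\ge\tau/2$.

*Proof.* Take $z$ as above and $t=(\frac14+\tau)w_j$. For $i\ne j$, we have $w_i^Tt\le\frac14-4\tau$. Hence $(t,z)$ is feasible. Condition (ii) gives $w_j^Tt^j\ge\frac14+\tau-\sqrt q\,\varepsilon$. Condition (i) then gives $\psi_j(z^j)\ge\tau-(3+\sqrt q)\varepsilon=\tau/2$. □

The next lemma limits how fast an algorithm can find directions on which a Gaussian matrix is small.

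**Lemma 14.** Let $G$ be an $(N+r)\times N$ standard Gaussian matrix with $r\ge2$, and put $W=G^TG$. Suppose an algorithm makes $k<N$ products with $G$ or $G^T$. There is a random $N\times k$ matrix $V$ with orthonormal columns whose range contains every vector $x$ for which $Gx$ was requested, and
$$
\mathbb E\operatorname{tr}(V^TWV)^{-1}\le\frac k{r-1}.
$$

*Proof.* We build subspaces $\mathcal V_i\subset\mathbb R^N$ and $\mathcal U_i\subset\mathbb R^{N+r}$ of dimension $i$, on which $G$ and $G^T$ are revealed. Let $G_i$ be the restriction of $\Pi_{\mathcal U_i^\perp}G$ to $\mathcal V_i^\perp$. The next request is answered as follows.

(a) For $Gx$, choose a unit vector $v\perp\mathcal V_i$ with $x\in\mathcal V_i+\mathbb Rv$. Reveal $Gv$, set $u=G_iv/\|G_iv\|$, and reveal $G^Tu$.

(b) For $G^Ty$, choose a unit vector $u\perp\mathcal U_i$ with $y\in\mathcal U_i+\mathbb Ru$. Reveal $G^Tu$, set $v=G_i^Tu/\|G_i^Tu\|$, and reveal $Gv$.

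Then add $v$ to $\mathcal V_i$ and $u$ to $\mathcal U_i$. By Lemma 7, each $G_i$ is standard Gaussian, so the denominators are almost surely nonzero.

We claim that
$$
\text{for every }x\in\mathcal V_i^\perp\text{ there is }x'\in x+\mathcal V_i\text{ with }Gx'=G_ix.\tag{11}
$$
This is clear for $i=0$. For $x\in\mathcal V_{i+1}^\perp$, we have $G_{i+1}x=G_ix-uu^TG_ix$. In case (a), $u$ is a multiple of $G_iv$, so this equals $G_i(x-sv)$ for some scalar $s$. In case (b), $u^TG_ix=0$, so the same holds with $s=0$. Applying (11) to $x-sv\in\mathcal V_i^\perp$ completes the induction.

Let the columns of $V$ be an orthonormal basis of $\mathcal V_k$, and let $\Sigma$ be the Schur complement of $V^TWV$ in $W$. For $x\in\mathcal V_k^\perp$, (11) gives
$$
x^T\Sigma x=\min_{x'\in x+\mathcal V_k}\|Gx'\|^2\le\|G_kx\|^2 .
$$
One diagonal block of $W^{-1}$ dominates $(V^TWV)^{-1}$, and the other equals $\Sigma^{-1}$. Therefore
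$$
\operatorname{tr}W^{-1}\ge\operatorname{tr}(V^TWV)^{-1}+\operatorname{tr}(G_k^TG_k)^{-1}.
$$
By Lemma 6(i), the first and last traces have expectations $N/(r-1)$ and $(N-k)/(r-1)$. □

**Lemma 15.** In Lemma 14, let $r=100P\le N$. Suppose an algorithm makes $T$ products and returns $z^1,\dots,z^P$, where $k=T+P<N$. With probability at least $0.9$,
$$
\sum_{j=1}^P\frac{(z^j_j)^2}{\|Gz^j\|^2}\le1601\Big(\frac kN\Big)^{1/3}.\tag{12}
$$
Terms with $z^j=0$ are read as zero.

*Proof.* Append the $P$ products $Gz^j$, and take $V$ from Lemma 14. Let $\Pi$ project onto the range of $GV$. Put $G^+=W^{-1}G^T$ and $E=[e_1,\dots,e_P]$. Then
$$
G^+\Pi=V(V^TWV)^{-1}V^TG^T,\qquad \mathbb E\|G^+\Pi\|_F^2=\mathbb E\operatorname{tr}(V^TWV)^{-1}\le\frac{2k}r.\tag{13}
$$
Since $z^j=G^+\Pi Gz^j$, the Cauchy–Schwarz inequality bounds the sum in (12) by $\|E^TG^+\Pi\|_F^2$.

Put $s=\lceil r(N/k)^{1/3}\rceil$. Among the $N$ left singular vectors of $G$, take those with singular value at most $s/\sqrt N$, and let $Q$ project onto their span. Then $Q\preceq(s^2/N)(G^+)^TG^+$. Splitting $\Pi=Q\Pi+(I-Q)\Pi$ gives
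$$
\|E^TG^+\Pi\|_F^2\le\frac{2s^2}N\|E^TG^+\|^2\,\|G^+\Pi\|_F^2+2\|E^TG^+(I-Q)\|_F^2 .\tag{14}
$$

We have $\|E^TG^+\|^2=\|E^TW^{-1}E\|$. The inverse of $E^TW^{-1}E$ is the Gram matrix of the first $P$ columns of $G$ after the other columns are projected out. It has the law of the Gram matrix of an $(r+P)\times P$ standard Gaussian matrix. By Lemma 6(ii) with $t=4$, with probability at least $1-\exp(-8)$,
$$
\|E^TG^+\|^2\le\frac1{25P}=\frac4r.\tag{15}
$$

For the last term of (14), let $W'$ be a fixed principal submatrix of $W$ of order $N-s$. Separating the $s$ smallest singular values and using interlacing for the others, we get
$$
\sum_{\sigma_i(G)>s/\sqrt N}\sigma_i(G)^{-2}\le\frac Ns+\operatorname{tr}(W')^{-1}.
$$
The trace is omitted if $s\ge N$. Otherwise, its expectation is $(N-s)/(r+s-1)\le N/s$. The law of $G$ is invariant under column permutations, so
$$
\mathbb E\|E^TG^+(I-Q)\|_F^2\le\frac PN\cdot\frac{2N}s=\frac{2P}s.\tag{16}
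$$

Apply Markov's inequality with factor $25$ to (13) and (16), and use (15). With probability at least $0.9$, the right side of (14) is at most
$$
400\Big(\frac sr\Big)^2\frac kN+\frac rs\le1601\Big(\frac kN\Big)^{1/3}.\qquad\square
$$

*Proof of Theorem 12.* Let the algorithm have cost $T$. We run it on (10), with the $\psi_j$ built from a Gaussian matrix $G$. All other data are fixed. One product with $A$ or $A^T$ can be simulated by one product with $G$ or $G^T$. Selecting the points $z^j$ of Lemma 13 needs no products. On inadmissible draws, we stop after at most $T$ products and use zero vectors if there is no valid output.

*Case 1: $q\le4$.* Set
$$
r=100P,\qquad N=\lfloor(r/\tau)^{2/3}\rfloor,\qquad d=N+r,\qquad \alpha^2=\frac{3200\,r\log d}{d}.
$$
Then $N\asymp\varepsilon^{-(q+1)/3}$ and $r/N\asymp\varepsilon^{(5-q)/6}$. For small $\varepsilon$, we have $r\le N$, $\log d\ge8$, and $\alpha\le2\sqrt N$.

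Let $G$ be a $d\times N$ standard Gaussian matrix, and put
$$
\psi_j(z)=\frac{\alpha z_j-\|Gz\|_\infty}{2\sqrt N}.
$$
For small $\varepsilon$, Lemma 6(ii) and a union bound show that all rows of $G$ have norm at most $2\sqrt N$ with probability at least $0.99$. The problem is then admissible. Its sizes are $m=q+2Pd$ and $n=q+N$.

We show that many indices are reachable. Fix $j\le P$, and let $\xi$ minimize $\|G\xi\|$ subject to $\xi_j=1$. Let $G_{-j}$ be $G$ without column $j$. Given $G_{-j}$, the other coordinates of $\xi$ are centered Gaussian with covariance $(G_{-j}^TG_{-j})^{-1}$. Hence $\mathbb E\xi_i^2=1/r$ for $i\ne j$.

Also, $\mathbb E\|G\xi\|^2=r+1$, and the direction of $G\xi$ is uniform by left rotation invariance. Three applications of Markov's inequality and Lemma 6(iii) show that, with probability at least $0.97-2/d\ge0.95$,
$$
\|\xi\|^2\le\frac{200N}r,\qquad \max_{i\le P}|\xi_i|\le1,\qquad \|G\xi\|_\infty^2\le200r\cdot\frac{4\log d}d=\frac{\alpha^2}4 .
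$$
On this event, $z=(4\tau\sqrt N/\alpha)\xi$ satisfies $\psi_j(z)\ge\tau$ and $\psi_i(z)\ge-3\tau$ for all $i$. Moreover,
$$
\|z\|^2\le\frac{\tau^2N^2d}{r^2\log d}\le\frac2{\log d}\le\frac14 .
$$
So $j$ is reachable. By Markov's inequality, at least $P/2$ indices are reachable with probability at least $0.9$.

If the problem is admissible and the algorithm succeeds, Lemma 13 gives, for every reachable $j$,
$$
\alpha z^j_j>\|Gz^j\|_\infty\ge\|Gz^j\|/\sqrt d .
$$
Thus, with probability at least $0.66-0.1$, the sum in (12) is at least
$$
\frac P{2\alpha^2d}=\frac1{640000\log d}.
$$
Either $T+P\ge N$, or this event intersects the event of Lemma 15. In both cases $T+P\ge cN/\log^3d$ for an absolute $c>0$. Since $P/N=O(\varepsilon^{1/6})$, the stated bound follows.

*Case 2: $q\ge5$.* We may assume $T\le P$. Let $N=(80P)^2$, let $G$ be a $P\times N$ standard Gaussian matrix, and put
$$
\psi_j(z)=4\tau(Gz)_j/\sqrt N .
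$$
The sizes are $m=q+P$ and $n=q+N$. With probability at least $0.99$, all singular values of $G$ lie in $[\sqrt N/2,2\sqrt N]$. The problem is then admissible, and every $j$ is reachable through $z=\sqrt N\,G^Te_j/(4\|G^Te_j\|^2)$. On success, Lemma 13 gives
$$
(Gz^j)_j\ge\sqrt N/8,\qquad \|z^j\|\le1\qquad(j\le P).
$$

Append the products $Gz^j$. Let $\mathcal U$ be the span of the vectors multiplied by $G^T$, so that $\dim\mathcal U\le T$. Orthonormalize the vectors multiplied by $G$, in their order of appearance, to form the columns of $V$.

By Lemma 7, when a column $v$ first appears, the part of $Gv$ orthogonal to the current $\mathcal U$ is standard Gaussian in dimension at most $P$. Enlarging $\mathcal U$ can only shorten this part. Hence
$$
\mathbb E\|\Pi_{\mathcal U^\perp}GV\|_F^2\le P(T+P)\le2P^2 ,
$$
and this norm is at most $5P=\sqrt N/16$ with probability at least $0.9$. With positive probability, all these events hold together. Then, for every $j$,
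$$
\frac{\sqrt N}8\le e_j^T\Pi_{\mathcal U}Gz^j+e_j^T\Pi_{\mathcal U^\perp}Gz^j\le2\sqrt N\,\|\Pi_{\mathcal U}e_j\|+\frac{\sqrt N}{16}.
$$
It follows that $T\ge\dim\mathcal U=\sum_j\|\Pi_{\mathcal U}e_j\|^2\ge P/1024$.

In both cases, $m,n\le\varepsilon^{-q}$ for small $\varepsilon$. □

### 3.4. Comparison with Separate Scalarizations

Table 1 compares Algorithm 2 with the cost of treating $\varepsilon^{-(q-1)/2}$ scalar problems separately. Up to logarithms, sharing saves a factor $\varepsilon^{-(q-1)/6}$ for $q\le5$ and $\varepsilon^{-2/3}$ for $q\ge5$.

**Table 1: Exponent of $1/\varepsilon$ in the number of products.**

| Method | $q=1$ | $q=2$ | $q=3$ | $q=4$ | $q\ge5$ |
|---|---|---|---|---|---|
| Separate, at the rate of [9, 10] | $1$ | $3/2$ | $2$ | $5/2$ | $(q+1)/2$ |
| Separate, at the rate of [12] | $2/3$ | $7/6$ | $5/3$ | $13/6$ | $(q-1)/2+2/3$ |
| Algorithm 2 and lower bound | $2/3$ | $1$ | $4/3$ | $5/3$ | $(q-1)/2$ |

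Theorem 12 concerns lists of solutions. For $q\ge6$, describing only the attainable objective values is polynomially cheaper, as a standard random projection argument shows.

**Proposition 16.** Under Assumption 1, $\lceil4C_0^2L/\varepsilon^2\rceil$ products determine a set $U\subset\mathbb R^q$ with the following properties, with probability at least $1-\varepsilon$.

(i) $F(\mathcal X)\subset U$.

(ii) For each $v\in U$, some $x\in\Omega$ satisfies $F(x)\le v+\varepsilon e$ and $g_i(x)\le\varepsilon$ for all $i\in I_0$.

*Proof.* Put $v_0=0$ and $\beta_i(v)=b_i+v_j$ for $i\in I_j$. By the minimax theorem,
$$
\min_{x\in\Omega}\max_i\big(a_i^Tx-\beta_i(v)\big)=\max_{y\in\Delta_m}\big(-\beta(v)^Ty-\|A^Ty\|\big).
$$
Lemma 5 provides an $\varepsilon/2$-sketch $Z$. Replacing $A$ by $Z$ changes the right side by at most $\varepsilon/2$, for all $v$. Let $U$ be the set where the modified value is at most $\varepsilon/2$. □

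## 4. Conclusion

For normalized polyhedral problems on a Euclidean ball with a fixed number of objectives, the worst-case randomized cost of an $\varepsilon$-front is $\varepsilon^{-\max\{(q+1)/3,\,(q-1)/2\}}$ products, up to logarithmic factors. An exponential penalty attains this cost when all points share one sketched metric for their multipliers.

The bounds count products only, and we make no claim about running time or numerical performance. The lower bound uses dimensions that grow polynomially in $1/\varepsilon$. We leave open the deterministic complexity for $q\ge2$, the exact logarithmic factors, and the extension to other convex domains.

## References

[1] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *Journal of Approximation Theory*, vol. 10, pp. 227–236, 1974.

[2] E. M. Bronshtein and L. D. Ivanov, "The approximation of convex sets by polyhedra," *Siberian Mathematical Journal*, vol. 16, pp. 852–853, 1975.

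[3] A. Upadhayay, D. Ghosh, Q. H. Ansari, and Jauny, "Augmented Lagrangian cone method for multiobjective optimization problems with an application to an optimal control problem," *Optimization and Engineering*, vol. 24, pp. 1633–1665, 2023.

[4] G. Cocchi, M. Lapucci, and P. Mansueto, "Pareto front approximation through a multi-objective augmented Lagrangian method," *EURO Journal on Computational Optimization*, vol. 9, article 100008, 2021.

[5] G. Cocchi and M. Lapucci, "An augmented Lagrangian algorithm for multi-objective optimization," *Computational Optimization and Applications*, vol. 77, pp. 29–56, 2020.

[6] A. Tougma and K. Some, "Inexact exponential penalty function with the augmented Lagrangian for multiobjective optimization algorithms," *Journal of Applied Mathematics*, 2024.

[7] P. Tseng and D. P. Bertsekas, "On the convergence of the exponential multiplier method for convex programming," *Mathematical Programming*, vol. 60, pp. 1–19, 1993.

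[8] N. Echebest, M. D. Sánchez, and M. L. Schuverdt, "Convergence results of an augmented Lagrangian method using the exponential penalty function," *Journal of Optimization Theory and Applications*, vol. 168, pp. 92–108, 2016.

[9] Y. Nesterov, "Smooth minimization of non-smooth functions," *Mathematical Programming*, vol. 103, pp. 127–152, 2005.

[10] A. Nemirovski, "Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems," *SIAM Journal on Optimization*, vol. 15, pp. 229–251, 2004.

[11] I. Karmarkar, L. O'Carroll, and A. Sidford, "Solving zero-sum games with fewer matrix-vector products," arXiv:2509.04426, 2025.

[12] I. Karmarkar, L. O'Carroll, and A. Sidford, "Solving matrix games with near-optimal matvec complexity," arXiv:2601.02347, 2026.

[13] G. Kornowski and O. Shamir, "The oracle complexity of simplex-based matrix games," arXiv:2412.06990.

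[14] W. Wu and C. Fang, "Randomized matvec lower bounds for simplex-based matrix games," arXiv:2610.02095, 2026.

[15] M. Pilanci and M. J. Wainwright, "Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares," *Journal of Machine Learning Research*, vol. 17, 2016.

[16] A. Auslender and M. Teboulle, "Interior gradient and proximal methods for convex and conic optimization," *SIAM Journal on Optimization*, vol. 16, pp. 697–725, 2006.

[17] F. Hanzely, P. Richtárik, and L. Xiao, "Accelerated Bregman proximal gradient methods for relatively smooth convex optimization," *Computational Optimization and Applications*, vol. 79, pp. 405–440, 2021.

[18] H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, and L. Massoulié, "Statistically preconditioned accelerated gradient method for distributed optimization," in *International Conference on Machine Learning*, 2020.

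[19] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," in *Conference on Learning Theory*, 2020.

[20] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

[21] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin, "A simple tool for bounding the deviation of random matrices on geometric sets," in *Geometric Aspects of Functional Analysis*, Springer, 2017.

[22] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, 1982.

[23] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, North-Holland, 2001.

[24] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, Cambridge University Press, 1997.
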